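# A Short Proof of Consistency for Multi-Class Classification from Multiple Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class classifier can be trained without labels when several unlabeled datasets and their class priors are available. Wei et al. (2024) proved this for a *classifier-consistent method* (CCM) and a *risk-consistent method* (RCM). Each guarantee consists of a population identity and a finite-sample bound. The bounds are obtained by chaining McDiarmid's inequality, symmetrization and a vector-contraction inequality. We replace this chain with one supermartingale, whose defining inequality takes four lines to verify. The argument uses no ghost sample and no Rademacher complexity of a loss class. The population identities reduce to short known arguments, because the transition function of CCM is linear. This gives self-contained proofs of all four theorems of Wei et al., and halves the leading constant in the bound for CCM.

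## 1 Introduction

Individual labels are often expensive or confidential, whereas class frequencies in a population are often public. This motivates *multi-class classification from multiple unlabeled datasets* (MCMU), in which such frequencies are the only supervision (Tang et al., 2022).

The main result of Wei et al. (2024) is the statistical consistency of two methods for MCMU. It is stated as four theorems. Their Theorems 3.4 and 3.5 show that the CCM objective has the supervised minimizer and that empirical minimization approaches its optimal value. Their Theorems 3.6 and 3.7 show that the RCM objective equals the supervised risk and bound its generalization error.

Most of the work lies in passing from the population to a sample. The usual proof has three stages. A martingale compares the uniform deviation with its mean. A ghost sample compares that mean with a Rademacher average of losses. A further induction compares losses with model outputs.

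Our observation is that the inductive step of the third stage applies directly to a centered loss, once the supremum is split into two halves. This removes the second stage. The resulting inequality is a supermartingale condition, so the first and third stages become a single induction.

**Table 1:** Ingredients of the consistency proofs, including the proofs of the results they cite. All three also use Hoeffding's lemma and Khintchine's inequality.

| Proof | Injectivity of a fractional map | Ghost-sample symmetrization | Complexity of a loss class | Inductions over the sample |
|---|---|---|---|---|
| Wei et al. (2024) | Yes | Yes | Yes | 2 |
| Shortest combination of published arguments known to us (Section 2.3) | No | Yes | Yes | 2 |
| This paper | No | No | No | 1 |

This paper contributes the following:

- We derive both finite-sample bounds from one supermartingale.
- We prove all four theorems at full strength. The two classical inequalities that we use are also proved, in Appendix D.
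- We halve the complexity term for CCM, drop the requirement that the priors within each set be distinct, and cover fixed as well as random set sizes.

The simplification over earlier work is in the finite-sample argument. Our proofs of the two population identities are shorter than those of Wei et al., but they are instances of known arguments, and we do not claim to improve on those.

## 2 Related Studies and Problem Setting

We fix notation and review the arguments on which ours builds.

### 2.1 Multi-Class Classification with Labels

Let $\mathcal F$ be a class of models $f:\mathcal X\to\mathbb R^k$, and let $g_f=\operatorname{softmax}\circ f$. For a nonnegative loss $\mathcal L$, the classification risk is
$$R(f)=\mathbb E\,\mathcal L(f(x),y).$$
Let $f^\star$ minimize $R$ over $\mathcal F$, and write $\eta_j(x)=p(y=j\mid x)$.

Let $\ell$ be a nonnegative loss on probability vectors that is finite on vectors with positive entries. It is *strictly proper* if, for every probability vector $q$, the function $s\mapsto\sum_iq_i\ell(s,i)$ is minimized at $s=q$ and nowhere else. Cross entropy is strictly proper, because
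$$\sum_{i:q_i>0}q_i\log\frac{s_i}{q_i}\le\sum_{i:q_i>0}(s_i-q_i)\le0,$$
with equality throughout only when $s=q$.

### 2.2 Learning from Noisy Labels and Label Proportions

Patrini et al. (2017) showed that a strictly proper loss keeps its minimizer under label noise if predictions are multiplied by the invertible noise matrix. This is called *forward correction*. Zhang et al. (2022) applied it to label proportions by treating the index of a bag as a noisy label. Their noise matrix is the square case of the matrix $Q$ below.

### 2.3 Previous Proofs for Classification from Unlabeled Datasets

Lu et al. (2021) introduced prediction of the set index for binary problems. Lu et al. (2022) gave a multi-class version in federated learning, including recovery of the optimal model under a rank assumption. The shortest route we know from published arguments to the theorems of Wei et al. is as follows.

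- **Population identities:** Use forward correction for CCM. For RCM, condition on the weak label, as is done for partial labels (Wu et al., 2021).
- **Concentration:** Apply the bounded-differences inequality of McDiarmid (1989).
- **Symmetrization:** Pass to the Rademacher complexity of the loss class (Bartlett & Mendelson, 2002).
- **Contraction:** Remove the loss with the inequality of Maurer (2016), whose proof extends that of Meir & Zhang (2003).

We keep the first item and replace the other three. In doing so we borrow two ideas. The comparison of pairs of models in the last two lines of display (4) is due to Meir & Zhang and Maurer. The process (5), with observed terms for the past and random signs for the future, is modeled on the random-playout relaxations of Rakhlin et al. (2012) in online learning.

### 2.4 The MCMU Setting

There are $m$ unlabeled sets, indexed by $\bar y\in[m]$. Set $i$ has weight $\rho_i>0$ and class priors $\theta_{i1},\dots,\theta_{ik}$, so that
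$$p(x,y=j,\bar y=i)=\rho_i\,\theta_{ij}\,p(x\mid y=j).\tag{1}$$
As in Wei et al., the matrix $\theta$ has full column rank, and $\pi_j=p(y=j)=\sum_i\rho_i\theta_{ij}$ is the class prior over all the sets. No column of $\theta$ vanishes, so $\pi_j>0$.

We observe independent pairs $z_r=(x_r,\bar y_r)$, $r\in[n]$, whose laws average to $p(x,\bar y)$. This includes i.i.d. sampling. It also includes sets of fixed sizes $n_i$, with $\rho_i=n_i/n$.

For $\mathcal H_y=\{f_y:f\in\mathcal F\}$ and independent uniform signs $\sigma_r$, put
$$\mathfrak R_n(\mathcal H_y)=\mathbb E\sup_{h\in\mathcal H_y}\frac1n\sum_{r=1}^n\sigma_rh(x_r).$$
In the finite-sample bounds we take these nonnegative quantities to be finite, since otherwise there is nothing to prove. Lipschitz constants refer to the Euclidean norm, and $\delta\in(0,1)$. As usual, suprema are taken to be measurable.

## 3 The Simplified Consistency Proofs

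Theorems 3.4–3.7 are numbered as in Wei et al. We use none of their lemmas. The first step relates the two posteriors.

**Lemma 3.1.** *The matrix $Q_{ij}=\rho_i\theta_{ij}/\pi_j$ is injective, its columns sum to one, and $p(\bar y=i\mid x)=(Q\eta(x))_i$.*

For the finite-sample analysis, let $\phi_f(z)$ be any family of losses, indexed by $f\in\mathcal F$, with values in a common interval of length $C$ and satisfying
$$|\phi_a(z)-\phi_b(z)|\le L\,\|a(x)-b(x)\|\qquad\text{for all }a,b\in\mathcal F,\ z=(x,\bar y).\tag{2}$$
Let $\varepsilon_1,\dots,\varepsilon_n$ be uniform on $\{\pm1\}^k$, independent of each other and of the data. Define
$$D_r(f)=\mathbb E\phi_f(z_r)-\phi_f(z_r),\qquad N_r(f)=2\sqrt2\,L\,\langle\varepsilon_r,f(x_r)\rangle .$$
The key fact is that replacing $D_r$ by $N_r$ cannot decrease an expected supremum.

**Lemma 3.2 (Replacement).** *For every $r$ and every fixed $u:\mathcal F\to\mathbb R$ that is bounded above,*
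$$\mathbb E\sup_f\,[u(f)+D_r(f)]\le\mathbb E\sup_f\,[u(f)+N_r(f)].$$

Making this replacement one example at a time produces a supermartingale, and hence a tail bound.

**Lemma 3.3.** *With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\frac1n\sum_{r=1}^nD_r(f)\le2\sqrt2\,L\sum_{y=1}^k\mathfrak R_n(\mathcal H_y)+C\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Appendix A proves the three lemmas.

### 3.1 Classifier Consistency via a Linear Transition

CCM passes the softmax output through the transition function $T(t)=Qt/(\mathbf 1^\top Qt)$, which is Eq. (2) of Wei et al. in matrix form. By Lemma 3.1, the denominator equals one for every probability vector $t$. For a loss $\bar\ell$ on probability vectors of length $m$, the CCM objectives are therefore
$$R_{\rm ccm}(f)=\mathbb E\,\bar\ell(Qg_f(x),\bar y),\qquad \widehat R_{\rm ccm}(f)=\frac1n\sum_{r=1}^n\bar\ell(Qg_f(x_r),\bar y_r).$$

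**Theorem 3.4 (Classifier consistency).** *Let $\mathcal L(f(x),y)=\ell(g_f(x),y)$, where $\ell$ and $\bar\ell$ are strictly proper, for example cross entropy. Suppose that some $f\in\mathcal F$ has $g_f=\eta$ almost surely. Then*
$$\operatorname*{argmin}_{f\in\mathcal F}R_{\rm ccm}(f)=\operatorname*{argmin}_{f\in\mathcal F}R(f)=\{f\in\mathcal F:g_f=\eta\ \text{almost surely}\}.$$

See Appendix B.1 for the proof. The assumption on $\mathcal F$ is the condition $g^\star=\eta$ that Wei et al. import from their Lemma 3.3, and Appendix B.3 shows that it cannot be omitted. We state the conclusion for sets of minimizers because softmax ignores a common shift of the scores. When the minimizer is unique, it reads $f_{\rm ccm}=f^\star$.

**Theorem 3.5 (Estimation error).** *Suppose that $\bar\ell(Qg_f(x),\bar y)$ lies in $[0,C'_\ell]$ and is $L'$-Lipschitz in $f(x)$. Let $\widehat f_{\rm ccm}$ minimize $\widehat R_{\rm ccm}$ over $\mathcal F$. With probability at least $1-\delta$,*
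$$R_{\rm ccm}(\widehat f_{\rm ccm})-R_{\rm ccm}(f^\star)\le2\sqrt2\,L'\sum_{y=1}^k\mathfrak R_n(\mathcal H_y)+2C'_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.$$

See Appendix B.2 for the proof. This implies the original bound, which has $4\sqrt2$ in place of $2\sqrt2$ and $\log(2/\delta)$ in place of $\log(1/\delta)$.

### 3.2 Risk Consistency via Conditional Expectation

RCM uses the weighted loss
$$\psi_f(x,\bar y)=\sum_{j=1}^kp(y=j\mid x,\bar y)\,\mathcal L(f(x),j),\tag{3}$$
with $R_{\rm rcm}(f)=\mathbb E\psi_f(x,\bar y)$ and $\widehat R_{\rm rcm}(f)=\frac1n\sum_r\psi_f(z_r)$. As in the original theorems, the weights are the true conditional probabilities. Their estimation during training is not analyzed.

**Theorem 3.6 (Risk consistency).** *For every $f$, we have $R_{\rm rcm}(f)=R(f)$.*

**Theorem 3.7 (Generalization error).** *Suppose that $\mathcal L(f(x),y)$ lies in $[0,C_\ell]$ and is $L$-Lipschitz in $f(x)$. Let $\widehat f_{\rm rcm}$ minimize $\widehat R_{\rm rcm}$ over $\mathcal F$. With probability at least $1-\delta$,*
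$$R(\widehat f_{\rm rcm})-\widehat R_{\rm rcm}(\widehat f_{\rm rcm})\le2\sqrt2\,L\sum_{y=1}^k\mathfrak R_n(\mathcal H_y)+C_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.$$
*The same holds with $\mathbb E[\widehat R_{\rm rcm}(\widehat f_{\rm rcm})]$ in place of $R(\widehat f_{\rm rcm})$.*

The second form is the one written by Wei et al. Appendix C proves both theorems.

## 4 Conclusion

We have reproved the consistency theorems for CCM and RCM. Their population parts follow from a linear change of posterior and a conditional expectation. Their finite-sample parts follow from one supermartingale, which does the work of bounded differences, symmetrization and contraction. That argument uses only independence, boundedness and the Lipschitz condition, so it applies equally to other weakly supervised losses with these properties.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.
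- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 1994.
- N. Lu, S. Lei, G. Niu, I. Sato, and M. Sugiyama. Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML*, 2021.
- N. Lu, Z. Wang, X. Li, G. Niu, Q. Dou, and M. Sugiyama. Federated learning from only unlabeled data with class-conditional-sharing clients. *ICLR*, 2022.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
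- G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
- Y. Tang, N. Lu, T. Zhang, and M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. *ACML*, 2022.
- Z. Wei, S. Shu, Y. Cao, H. Wei, B. An, and L. Feng. Consistent multi-class classification from multiple unlabeled datasets. *ICLR*, 2024.
- Z. Wu, J. Lv, and M. Sugiyama. Learning with proper partial labels. arXiv:2112.12303, 2021.
- J. Zhang, Y. Wang, and C. Scott. Learning from label proportions by learning with label noise. *NeurIPS*, 2022.

## A Proofs of the Lemmas

We use two classical inequalities, both proved in Appendix D.

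- **Khintchine's inequality** (with the constant of Szarek, 1976). If $v\in\mathbb R^k$ and $\varepsilon$ is uniform on $\{\pm1\}^k$, then $\|v\|\le\sqrt2\,\mathbb E|\langle\varepsilon,v\rangle|$.
- **Hoeffding's lemma** (Hoeffding, 1963). If $X$ takes values in an interval of length $C$, then $\mathbb Ee^{\lambda X}\le\exp(\lambda\mathbb EX+\lambda^2C^2/8)$ for all real $\lambda$.

### A.1 Proof of Lemma 3.1

The matrix $Q$ is $\theta$ with its rows and columns scaled by positive numbers, so it is injective. Its columns sum to one by the definition of $\pi$. By (1), $p(x,\bar y=i)=\sum_jQ_{ij}\,p(x,y=j)$. Divide by $p(x)$. $\square$

### A.2 Proof of Lemma 3.2

Dropping the index $r$, we have
$$
\begin{aligned}
\mathbb E\sup_f[u(f)+D(f)]
&\le\sup_a\big[\tfrac12u(a)+\mathbb E\phi_a(z)\big]+\mathbb E\sup_b\big[\tfrac12u(b)-\phi_b(z)\big]\\
&\le\mathbb E\sup_{a,b}\big[\tfrac12u(a)+\tfrac12u(b)+\phi_a(z)-\phi_b(z)\big]\\
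&\le\tfrac12\,\mathbb E\sup_{a,b}\big[u(a)+u(b)+|N(a)-N(b)|\big]\\
&=\tfrac12\,\mathbb E\sup_a[u(a)+N(a)]+\tfrac12\,\mathbb E\sup_b[u(b)-N(b)].
\end{aligned}\tag{4}
$$
The first line splits the supremum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. For the third, (2) and Khintchine's inequality give
$$\phi_a(z)-\phi_b(z)\le\tfrac12\,\mathbb E_\varepsilon|N(a)-N(b)|,$$
and we use $\sup\mathbb E\le\mathbb E\sup$ again. In the fourth, the absolute value can be dropped because $a$ and $b$ can be interchanged.

The two final terms are equal, since $\varepsilon$ and $-\varepsilon$ have the same law. $\square$

### A.3 Proof of Lemma 3.3

Let $\mathbb E_{>r}$ integrate over $(z_s,\varepsilon_s)_{s>r}$. For $0\le r\le n$, define
$$V_r(z_1,\dots,z_r)=\mathbb E_{>r}\sup_f\Big[\sum_{s\le r}D_s(f)+\sum_{s>r}N_s(f)\Big].\tag{5}$$
Then $V_n/n$ is the quantity to be bounded. Taking the supremum separately in each output coordinate gives
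$$V_0/n\le2\sqrt2\,L\sum_y\mathfrak R_n(\mathcal H_y).$$
Every $V_r$ is finite, because $|D_s|\le C$ and, by Jensen's inequality in the signs, $0\le\mathbb E\sup_f\sum_{s>r}N_s(f)\le V_0$.

Fix $z_1,\dots,z_{r-1}$. Condition on $(z_s,\varepsilon_s)_{s>r}$ and apply Lemma 3.2 to $u=\sum_{s<r}D_s+\sum_{s>r}N_s$, which is almost surely bounded above. Integrating gives
$$\mathbb E_{z_r}V_r\le V_{r-1}.$$

Changing $z_r$ changes the bracket in (5) by at most $C$, uniformly in $f$. Thus $V_r$, as a function of $z_r$, takes values in an interval of length $C$. We finish with the exponential-moment argument of Hoeffding (1963) and Azuma (1967). For $\lambda>0$, Hoeffding's lemma gives
$$\mathbb E_{z_r}e^{\lambda V_r}\le e^{\lambda V_{r-1}+\lambda^2C^2/8},\qquad\text{and hence}\qquad\mathbb Ee^{\lambda V_n}\le e^{\lambda V_0+n\lambda^2C^2/8}.$$
The case $C=0$ is trivial. Otherwise, for $t>0$, Markov's inequality with $\lambda=4t/C^2$ yields
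$$\Pr(V_n>V_0+nt)\le e^{-2nt^2/C^2}.$$
Take $t=C\sqrt{\log(1/\delta)/(2n)}$. $\square$

## B Proofs for the Classifier-Consistent Method

### B.1 Proof of Theorem 3.4

Given $x$, the label $y$ has law $\eta(x)$, and the index $\bar y$ has law $Q\eta(x)$. By strict properness, the conditional supervised risk is minimal exactly when $g_f(x)=\eta(x)$. Likewise, the conditional CCM risk is minimal exactly when $Qg_f(x)=Q\eta(x)$. These conditions coincide because $Q$ is injective.

Both conditional minima are bounded in $x$, by comparison with the uniform prediction, and some member of $\mathcal F$ attains them almost surely. Hence $f$ minimizes either risk if and only if $g_f=\eta$ almost surely. $\square$

### B.2 Proof of Theorem 3.5

Apply Lemma 3.3 to
$$\phi_f(z)=\bar\ell(Qg_f(x),\bar y)-\bar\ell(Qg_{f^\star}(x),\bar y),$$
which takes values in $[-C'_\ell,C'_\ell]$ and satisfies (2) with $L=L'$. Here
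$$\frac1n\sum_rD_r(f)=\big[R_{\rm ccm}(f)-R_{\rm ccm}(f^\star)\big]-\big[\widehat R_{\rm ccm}(f)-\widehat R_{\rm ccm}(f^\star)\big],$$
and the second bracket is nonpositive at $f=\widehat f_{\rm ccm}$. $\square$

### B.3 Necessity of the Assumption on the Model Class

Let $\mathcal X$ be a single point, and use cross entropy. Take $\rho=(\frac13,\frac23)$, and let $\theta$ have rows $(1,0)$ and $(\frac14,\frac34)$. This matrix has full rank and distinct entries in each row, and $\eta=(\frac12,\frac12)$. For $g_f=(t,1-t)$,
$$R(f)=-\tfrac12\log\big[t(1-t)\big],\qquad R_{\rm ccm}(f)=-\tfrac13\log\big[\tfrac2{27}\,t(3-2t)^2\big].$$
Let $\mathcal F$ consist of two models, with $t=\frac14$ and $t=\frac45$. The risk $R$ selects the first, since $\frac3{16}>\frac4{25}$. The risk $R_{\rm ccm}$ selects the second, since $\frac{25}{16}<\frac{196}{125}$. So the minimizers can differ when $\mathcal F$ cannot represent $\eta$.

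## C Proofs for the Risk-Consistent Method

### C.1 Proof of Theorem 3.6

By (3), $\psi_f(x,\bar y)=\mathbb E[\mathcal L(f(x),y)\mid x,\bar y]$. Take expectations. $\square$

### C.2 Proof of Theorem 3.7

The loss $\psi_f$ is a convex combination of the losses $\mathcal L(f(x),j)$, with weights that do not depend on $f$. It therefore lies in $[0,C_\ell]$ and satisfies (2). Lemma 3.3 with $\phi_f=\psi_f$, together with Theorem 3.6, gives the first claim. The second follows from
$$\mathbb E[\widehat R_{\rm rcm}(\widehat f_{\rm rcm})]\le\inf_{f\in\mathcal F}\mathbb E\widehat R_{\rm rcm}(f)=\inf_{f\in\mathcal F}R(f)\le R(\widehat f_{\rm rcm}).\qquad\square$$

## D Proofs of the Classical Inequalities

Both proofs are known and are included for completeness.

### D.1 Khintchine's Inequality

We follow Latała & Oleszkiewicz (1994). Expand $F(\varepsilon)=|\langle\varepsilon,v\rangle|$ in the orthonormal basis of monomials:
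$$F(\varepsilon)=\sum_{S\subseteq[k]}c_S\prod_{j\in S}\varepsilon_j.$$
Let $\varepsilon^{(j)}$ be $\varepsilon$ with its $j$-th sign reversed. Since $\sum_j\varepsilon^{(j)}=(k-2)\varepsilon$, the triangle inequality gives $\sum_jF(\varepsilon^{(j)})\ge(k-2)F(\varepsilon)$. Multiplying by $F(\varepsilon)\ge0$ and averaging yields
$$\sum_S(k-2|S|)c_S^2\ge(k-2)\sum_Sc_S^2,\qquad\text{that is,}\qquad\sum_S(|S|-1)c_S^2\le0.$$
Thus $\sum_{|S|\ge2}c_S^2\le c_\emptyset^2$. As $F$ is even, $c_S=0$ when $|S|=1$. Therefore $\|v\|^2=\mathbb EF^2\le2c_\emptyset^2=2(\mathbb EF)^2$. $\square$

### D.2 Hoeffding's Lemma

The function $\Lambda(\lambda)=\log\mathbb Ee^{\lambda X}$ satisfies $\Lambda(0)=0$ and $\Lambda'(0)=\mathbb EX$. Its second derivative is the variance of $X$ under the law reweighted in proportion to $e^{\lambda X}$. That variance is at most $C^2/4$, since $X$ stays within $C/2$ of the midpoint of its interval. Integrating twice gives $\Lambda(\lambda)\le\lambda\mathbb EX+\lambda^2C^2/8$. $\square$
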